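# Regret Limits for Minimum Variance Control of ARX Systems with Bounded Noise: From High Confidence to the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for adaptive minimum variance control of an ARX$(p,q)$ system hold with probability $1-\delta$ and deteriorate as $\delta\to0$. We ask how much of this deterioration is unavoidable. The noise is a martingale difference sequence bounded by $B$, with conditional variance at most $\sigma^2$. The plant lies in a known compact set of minimum phase systems with nonempty interior, and the known horizon $T$ tends to infinity.

For $q=1$ and $\log T\ll\log(1/\delta)\ll T$, the minimax regret is
$$(2+o(1))\min\{\sigma^2\log(1/\delta),\ \sigma B\sqrt{pT}\},$$
so the price of confidence reaches a plateau. For $q=1$ and $\delta=0$, the dependence on the order changes: the minimax regret is $B^2p^{3/4}\sqrt T$, up to absolute constants and a factor $(\log ep)^{1/4}$. The upper bound comes from a controller that probes the plant with compressed replays of its own output.

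Both lower bounds hold for every $q$. The worst-case upper bound extends to every $q$ in the absence of pole-zero cancellation, with a constant that depends on conditioning. For open-loop stable plants, clipping the input at a fixed level forfeits the plateau.

## 1 Introduction

A self-tuning regulator must learn a plant while keeping its output small. The standard setting is the ARX system
$$y_{t+1}=a_1y_t+\dots+a_py_{t-p+1}+b_1u_t+\dots+b_qu_{t-q+1}+w_{t+1},\tag{1}$$
with input $u$, output $y$ and noise $w$. When the coefficients are known, the minimum variance controller cancels every term except the noise. An adaptive controller is therefore judged by its regret $\mathcal R_T=\sum_{t=1}^T(y_t-w_t)^2$.

The self-tuning regulator originates with Åström and Wittenmark [3]. Lai and Wei [4, 5] identified $\sigma^2(p+q-1)\log T$ as the asymptotic benchmark for its regret. Singh, Mete, Kar and Kumar [1] gave a finite-time counterpart. Their algorithm, PIECE, injects small probing signals on a preset schedule and clips all inputs. For bounded noise, its regret bound nearly matches the benchmark, apart from an additive term that diverges as the failure probability $\delta$ tends to zero.

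Bounded noise gives reason to question that term. A large input yields information about the plant that is certain, whereas averaging yields information that is only probable. Clipping gives up the first kind of information. We determine what can be gained by keeping it.

### 1.1 Our contributions

Write $\ell=\log(1/\delta)$. All results concern $T\to\infty$ with the orders and parameter set fixed, under the assumptions of Section 2.

**The exact price of confidence.** For $q=1$ and $\log T\ll\ell\ll T$, the minimax regret is asymptotic to $2\min\{\sigma^2\ell,\sigma B\sqrt{pT}\}$. Beyond $\ell=(B/\sigma)\sqrt{pT}$, a single large impulse after a short warm-up is asymptotically optimal. The lower bound holds for every $q$ (Theorem 4.1).

**The exponent $3/4$.** For every $q$, a guarantee that never fails costs at least a constant times $B^2p^{3/4}(\log ep)^{-1/4}\sqrt T$ (Theorem 4.2). A deterministic controller, ECHO, achieves $O(B^2p^{3/4}\sqrt T)$ against every bounded noise sequence when $q=1$. It does the same for well-conditioned plants with $q\le p$ (Theorem 4.3). We do not close the gap of $(\log ep)^{1/4}$.

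**The cost of clipping.** For open-loop stable plants, a fixed clipping level forces regret $(2-o(1))\sigma^2\ell$ throughout $1\ll\ell\ll T$. Even clipping only in the second half of the horizon forces worst-case regret of order at least $B^2p\sqrt T$ (Theorem 4.4). Thus exploring first and then committing cannot attain the exponent $3/4$.

### 1.2 Related Work

The closest work is [1] and its conference version [2]. Madhusudanarao and Singh [8] obtain $O(\log(T/\delta))$ regret per stationary segment, for bounded i.i.d. noise under input feasibility conditions. Guo [6] and Liu [7] prove almost sure logarithm laws for least squares regulators. Lai's lower bound [4] concerns the coefficient of $\log T$. To our knowledge, neither the optimal dependence on $\delta$ nor the worst-case rate has been determined for this problem.

Square-root regret also occurs in linear quadratic control [9]. Simchowitz [10] obtains $\tilde O(\sqrt T)$ regret with high probability for unknown systems with nonstochastic disturbances, using random exploration and strongly convex costs. Minimax adaptive control [11] and consistent model chasing [12] give deterministic guarantees on gains or peak values. These criteria differ from $\mathcal R_T$.

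Several of our tools are borrowed:

- Projection onto the parameters consistent with bounded noise is a classical device [13].
- The existence of a poorly probed frequency (Lemma D.1) is in the spirit of worst-case $H^\infty$ identification [14].
- The plateau constant uses a theorem of Ball and Prodromou [15].
- Theorem 4.1(ii) uses the online Newton step analysis [16]. Its term $2\sigma^2\ell$ is the familiar Gaussian deviation term.

The main new ingredients are the replay probe and the adversary that changes frequency while postponing its choice of plant.

### 1.3 Organization of the Paper

Section 2 sets out the model, and Section 3 defines ECHO. Section 4 states the theorems and outlines their proofs. Section 5 gives examples and Section 6 lists open questions. Complete proofs are in the appendices.

### 1.4 Notation

The transpose of $x$ is $x'$, and $|x|$ is its Euclidean norm. We identify finite sequences with polynomials in the backward shift $z$. For a sequence or power series, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are norms of its coefficients. We write $x\ll y$ for $x/y\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ in the proofs are uniform over plants and noise sequences. They may depend on the orders, the parameter set and the noise constants.

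## 2 System Model

Let $p,q\ge1$ and $n=p+q$. Define
$$\theta=(a_1,\dots,a_p,b_1,\dots,b_q)',\qquad Y_t=(y_t,\dots,y_{t-p+1})',\qquad \phi_t=(Y_t',u_t,\dots,u_{t-q+1})'.$$
The system starts at rest, and the first input is $u_0$. With $e_t=\theta'\phi_t$,
$$y_{t+1}=e_t+w_{t+1},\qquad \mathcal R_T=\sum_{t=0}^{T-1}e_t^2.$$
Put $A(z)=1-\sum_ia_iz^i$ and $b(z)=\sum_jb_jz^{j-1}$.

**Assumption 1.** The parameter lies in a known compact set $\Theta\subset\mathbb R^n$ with nonempty interior. For each $\theta\in\Theta$, $b(z)$ has no zero in $|z|\le1$.

For $h\in\mathbb R^n$, define
$$h_a(z)=\sum_{i=1}^ph_iz^i,\qquad h_b(z)=\sum_{j=1}^qh_{p+j}z^{j-1},\qquad N_\theta h=h_ab+h_bA.$$
Thus $N_\theta$ maps $\mathbb R^n$ linearly into the polynomials of degree less than $n$. Only the upper bounds need the next assumption.

**Assumption 2.** The map $N_\theta$ is invertible for every $\theta\in\Theta$.

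By Sylvester's criterion, this says that $s^p-a_1s^{p-1}-\dots-a_p$ and $b_1s^{q-1}+\dots+b_q$ have no common zero. Under both assumptions, the condition numbers
$$\chi=\sup_{\theta\in\Theta}\|b\|_1\|1/b\|_1,\qquad K=\sup_{\theta\in\Theta,\ h\ne0}\frac{\|h_b\|_1}{\|N_\theta h\|_\infty}$$
are finite. **When $q=1$, Assumption 2 is automatic and $\chi=K=1$.**

### Regret at a prescribed confidence

Fix $0<c_1<\sigma^2\le B^2$. Let $\mathcal F_t$ contain the history through the choice of $u_t$. As in [1], a noise process is *admissible* if
$$|w_{t+1}|\le B,\qquad \mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad c_1<\mathbb E[w_{t+1}^2\mid\mathcal F_t]\le\sigma^2.$$
Its conditional law may depend on the plant and the history. Our lower bounds use this freedom.

A controller may be randomized and may know $T,\delta,\Theta$ and the noise constants. The *minimax regret* $\mathcal R_T^\star(\delta)$ is the infimum of those $r$ for which some controller guarantees $\mathbb P(\mathcal R_T>r)\le\delta$ for every $\theta\in\Theta$ and every admissible noise.

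The *worst-case regret* of a deterministic controller is the supremum of $\mathcal R_T$ over $\Theta$ and all sequences with $|w_t|\le B$. It bounds $\mathcal R_T^\star(0)$ from above.

## 3 ECHO: An adaptive minimum variance control algorithm

The disturbance determines which modeling errors are costly. ECHO therefore alternates long periods of regulation with short, strong probes whose spectrum imitates the recent output.

***Exploitation.*** To *steer to a target $x$* with estimate $\hat\theta$ is to choose $u_t$ so that $\hat\theta'\phi_t=x$. Steering to zero is certainty equivalence control.

***Exploration.*** A *warm-up of height $H$* applies $u_0=H$ and then $n-1$ zero inputs. To *play* a polynomial $v$ of degree less than $n$ is to steer to $v_0,\dots,v_{n-1}$, and then to zero for $n$ steps.

An *echo* of a nonzero finite sequence $y$ is a real polynomial $v$ of degree less than $n$ satisfying
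$$\sum_iv_iv_{i+j}=\Big(1-\frac jn\Big)\frac{\sum_iy_iy_{i+j}}{\|y\|_2^2},\qquad0\le j<n.\tag{2}$$
It exists by Lemma C.1 and has $\|v\|_2=1$. For $y=0$, take $v=1$.

***Estimates.*** A vector $\vartheta\in\mathbb R^n$ is *consistent* if $|y_{t+1}-\vartheta'\phi_t|\le B$ for all observations so far. After the warm-up, choose a consistent $\hat\theta_0\in\Theta$. To *update* an estimate is to project it onto the closed convex set of consistent vectors, in the norm $\|h\|_*=\|N_{\hat\theta_0}h\|_2$.

> **Algorithm 1: Exploration by Compressed History of Outputs (ECHO)**
>
> Set $k=\lceil\sqrt n\rceil$, $L=\lceil T/k\rceil$ and $J=25B^2\chi(n^{3/4}+K)\sqrt T$. Stop at time $T$.
>
> 1. Perform a warm-up of height $BT^{1/5}$ and obtain $\hat\theta_0$.
> 2. Play the constant polynomial $\sqrt J$, which is an impulse. Update to $\hat\theta_1$.
> 3. For $i=1,\dots,k$:
>    - Steer to zero with $\hat\theta_i$ for $L$ steps, and record the outputs $y^{(i)}$.
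>    - Play $v^{(i)}$, an echo of $y^{(i)}$ multiplied by $\sqrt{J/k}$.
>    - Update to $\hat\theta_{i+1}$.

## 4 Regret Analysis

Assumption 1 is in force throughout.

### 4.1 High Confidence

**Theorem 4.1.** *Let $\delta=\delta_T>0$ satisfy $\ell=\log(1/\delta)\to\infty$.*

*(i) For every $p,q$,*
$$\mathcal R_T^\star(\delta)\ge(2-o(1))\min\{\sigma^2\ell,\ \sigma B\sqrt{pT}\}.$$

*(ii) If Assumption 2 holds and $\log T\ll\ell\ll T$, then $\mathcal R_T^\star(\delta)\le(2+o(1))\sigma^2\ell$.*

*(iii) If $q=1$ and $\ell\ll T$, then $\mathcal R_T^\star(\delta)\le(2+o(1))\sigma B\sqrt{pT}$.*

*In particular, (i) is an asymptotic equality when $q=1$ and $\log T\ll\ell\ll T$.*

*Outline of Proof.* A plant perturbation that causes regret $r$ can be concealed, at times of small output, with probability about $e^{-r/(2\sigma^2)}$. Large outputs impose hard linear constraints on the perturbation. If their total energy is $J$, these constraints still permit a perturbation of squared norm about $B^2p/J$. The regret is then at least about $J+\sigma^2B^2pT/J\ge2\sigma B\sqrt{pT}$. One impulse attains this bound, and a recursive estimator with an enlarged step size attains the other branch. ∎

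### 4.2 The Worst Case

The plateau relies on the noise having an approximately flat empirical spectrum. At exponentially small failure probabilities, this can no longer be assumed.

**Theorem 4.2.** *There is a constant $C_0=C_0(c_1,\sigma,B)$ such that, for every $p,q$, all sufficiently large $T$, and all $0\le\delta\le e^{-C_0T}$,*
$$\mathcal R_T^\star(\delta)\ge\frac{B^2p^{3/4}\sqrt T}{2500\,(\log ep)^{1/4}}.$$

*Outline of Proof.* Divide time into about $\sqrt{p/\log ep}$ rounds. In each round, the adversary applies a sinusoid at a frequency that has been poorly probed. Unless the controller probes strongly during that round, the adversary afterwards shifts the plant's response at that frequency by a random sign. The controller cannot afford strong probes in most rounds. The random signs keep the accumulated shifts compatible with all earlier observations, so one fixed plant explains the entire trajectory. ∎

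**Theorem 4.3.** *Under Assumption 2, for all sufficiently large $T$, the worst-case regret of ECHO is at most*
$$100\,B^2\chi\big((p+q)^{3/4}+K\big)\sqrt T.$$
*For $q=1$, this is at most $300B^2p^{3/4}\sqrt T$.*

*Outline of Proof.* Take $B=1$ and $q=1$. The estimate obtained after an echo would have incurred regret of order $nT/J$ in the preceding round. The projection inequality bounds the total cost of using each estimate one round late by a multiple of $n^2T/(kJ)$. The total regret is therefore of order
$$J+\frac TJ\Big(nk+\frac{n^2}k\Big).$$
Optimizing $k$ and $J$ gives $n^{3/4}\sqrt T$. ∎

### 4.3 Clipped Inputs

**Theorem 4.4.** *Suppose some interior point of $\Theta$ is open-loop stable, meaning that $A(z)$ has no zero in $|z|\le1$.*

*(i) Restrict controllers to $|u_t|\le U_T$. If $\ell\to\infty$ and $(1+U_T)^2\ell\ll T$, their minimax regret is at least $(2-o(1))\sigma^2\ell$.*

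*(ii) Restrict deterministic controllers to $|u_t|\le U_T$ for $t\ge T/2$, where $U_T\ll T^{1/4}$. For all sufficiently large $T$, their worst-case regret is at least $B^2p\sqrt T/50$.*

*Outline of Proof.* In (i), the hard constraints in the proof of Theorem 4.1 never arise. In (ii), the adversary waits until probing has ended and then uses one poorly probed frequency. ∎

Part (i) applies to the bounded-noise version of PIECE, whose clipping level depends on neither $T$ nor $\delta$. No change to its estimator or probing schedule can produce the plateau while that clipping remains.

## 5 Examples

**Example I.** For $q=1$ and any $\Theta$ satisfying Assumption 1, there are three regimes.

| Confidence | Minimax regret |
|---|---|
| $\log T\ll\ell\le(B/\sigma)\sqrt{pT}$ | $(2+o(1))\sigma^2\ell$ |
| $(B/\sigma)\sqrt{pT}\le\ell\ll T$ | $(2+o(1))\sigma B\sqrt{pT}$ |
| $\ell\ge C_0T$, including $\delta=0$ | $B^2p^{3/4}\sqrt T$, up to constants and $(\log ep)^{1/4}$ |

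**Example II.** Let $A=1-z^p/2$ and $b=1-z/2$, with $p\ge2$. If $f=N_\theta h$, then $h_b(0)=f(0)$ and $|h_b(2)|=|f(2)/A(2)|\le16\|f\|_\infty$. Hence $\chi\le4$ and $K\le10$ on a small ball around this plant. The exponent $3/4$ is therefore also sharp for a family with an unknown zero.

**Example III.** Assumption 2 cannot simply be dropped. Suppose $\Theta$ contains two plants $(cA_0,cb_0)$ and $(\bar cA_0,\bar cb_0)$, where $c\ne\bar c$ and $c(0)=\bar c(0)=1$. Let $\xi$ be a small sinusoid at a frequency where $c$ and $\bar c$ differ. The noises $c(z)\xi$ and $\bar c(z)\xi$ produce identical observations under any controller. The two sequences $y-w$ differ by $(c-\bar c)(z)\xi$, so the worst-case regret is at least linear in $T$.

## 6 Conclusion

For bounded noise and plants without cancellation, the cost of confidence saturates at order $\sqrt T$. For $q=1$, we found the exact height of the plateau and showed that its factor $p^{1/2}$ becomes $p^{3/4}$, up to a logarithmic factor, in the worst case.

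It remains open whether the factor $(\log ep)^{1/4}$ can be removed. The sharp dependence on $q$ and the transition at $\log(1/\delta)\asymp T$ are also open.

## A Organization of the Appendix

Appendix B collects preliminary facts. Appendices C and D prove Theorems 4.3 and 4.2. Appendices E and F prove Theorem 4.1, and Appendix G proves Theorem 4.4. Appendix H states the external results used.

By scaling the signals, we take $B=1$. Throughout, $T$ is sufficiently large.

## B Preliminary Results

The plant equation is $A(z)y_{t+1}=b(z)u_t+w_{t+1}$, and $h'\phi_t=h_a(z)y_{t+1}+h_b(z)u_t$. Hence, for every fixed $h$,
$$b(z)(h'\phi_t)=(N_\theta h)(z)y_{t+1}-h_b(z)w_{t+1}.\tag{3}$$

**Lemma B.1.** *There are $C<\infty$ and $\rho<1$, depending only on $\Theta$, such that*
$$|\phi_t|\le C\sum_{j\ge0}\rho^j(|e_{t-j}|+|w_{t-j}|).\tag{4}$$
*Suppose $|e_t|\le d_t+\varepsilon|\phi_t|$ for all $t$, with $\varepsilon\le(1-\rho)/(2C)$. Then on every initial time interval,*
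$$\|\phi\|_2=O(\|d\|_2+\|w\|_2),\qquad\|\phi\|_\infty=O(\|d\|_\infty+1).$$

*Proof.* We have $y_t=e_{t-1}+w_t$ and $b(z)u_t=e_t-\sum_ia_iy_{t+1-i}$. By compactness and the minimum phase condition, the coefficients of $1/b$ decay geometrically, uniformly on $\Theta$. This gives (4). Take norms in (4) and absorb the term containing $\varepsilon$. ∎

**Lemma B.2.** *Under Assumption 2, a warm-up of height $H\to\infty$ has regret $O(H^2)$ and gives $|\hat\theta_0-\theta|=O(1/H)$.*

*Proof.* During these $n$ steps all signals are $O(H)$, and $y_1=b_1H+w_1$. Put $h=\hat\theta_0-\theta$ and $f=N_\theta h$. Consistency gives $|h'\phi_t|\le2$, and $h$ is bounded. By (3),
$$\sum_{j=0}^tf_jy_{t+1-j}=O(1),\qquad0\le t<n.$$
Solving this triangular system gives $f_j=O(1/H)$. Finally, $N_\theta^{-1}$ is bounded on $\Theta$. ∎

**Forcing a noise value.** Fix $\tau>0$ with $c_1<\tau^2<\sigma^2$. For a sufficiently small $\pi_0>0$ and any $\mathcal F_t$-measurable $x\in[-1,1]$, the following conditional law for $w_{t+1}$ is admissible: put mass $\pi_0$ on each of $\pm x$ and mass $\frac12-\pi_0$ on each of $\pm\tau$. We say that this law *forces* $x$. It produces $x$ with probability at least $\pi_0$. If a requested value lies outside $[-1,1]$, we force zero instead.

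## C Worst-Case Upper Bound (Proof of Theorem 4.3)

**Lemma C.1.** *Every finite real sequence $y$ has an echo $v$. For every polynomial $f$ of degree less than $n$,*
$$\|fy\|_2^2\le2\|y\|_2^2\,\|fv\|_2^2.$$

*Proof.* Assume $\|y\|_2=1$ and put $D(z)=n^{-1/2}(1+\dots+z^{n-1})$. The function
$$S(\omega)=\int_0^{2\pi}|D(e^{i(\omega-\alpha)})|^2|y(e^{i\alpha})|^2\,\frac{d\alpha}{2\pi}$$
is an even, nonnegative trigonometric polynomial of degree less than $n$. Its Fourier coefficients are the right sides of (2). The Fejér–Riesz theorem gives a real $v$ with $S(\omega)=|v(e^{i\omega})|^2$.

For fixed $\alpha$, the polynomial $f(e^{i\alpha}z)D(z)$ has fewer than $2n$ coefficients. Evaluate it at $z=1$ and apply Cauchy–Schwarz and Parseval:
$$n|f(e^{i\alpha})|^2\le2n\int_0^{2\pi}|f(e^{i\omega})|^2|D(e^{i(\omega-\alpha)})|^2\,\frac{d\omega}{2\pi}.$$
Integrate against $|y(e^{i\alpha})|^2\,d\alpha/2\pi$. ∎

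We bound the regret of the untruncated schedule, which lasts $T+O(1)$ steps. Put
$$h^{(i)}=\hat\theta_i-\theta,\qquad f^{(i)}=N_\theta h^{(i)},\qquad\beta=\|b\|_1.$$

**Step 1: the output follows its targets.** Lemma B.2 gives $\|h\|_*=(1+o(1))\|N_\theta h\|_2$, uniformly in $h$. Since $\theta$ is always consistent, projection gives
$$\|h^{(i+1)}\|_*^2+\|h^{(i+1)}-h^{(i)}\|_*^2\le\|h^{(i)}\|_*^2.\tag{5}$$
Every estimate is therefore within $O(T^{-1/5})$ of $\theta$. In particular its input gain is nonzero, so steering is well defined.

When steering to $x$ with $\hat\theta_i$, we have $e_t=x-(h^{(i)})'\phi_t$. The targets have total energy $2J$. Lemma B.1 yields
$$\|\phi\|_\infty=O(T^{1/4}),\qquad\|\phi\|_2=O(\sqrt T).\tag{6}$$
Assign target zero to the warm-up. Every output is then within $O(T^{1/5})$ of its target. The warm-up and probes occupy $O(1)$ steps, so together they cost $2J+o(\sqrt T)$.

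**Step 2: what a probe certifies.** Suppose $v$ has been played and $\theta+h$ is consistent. Put $f=N_\theta h$. At all past times $|h'\phi_t|\le2$, so (3) gives
$$|f(z)y_{t+1}|\le2\beta+K\|f\|_\infty.$$
The coefficients of $v$ are preceded and followed by at least $n$ zero targets. By Step 1,
$$\|fv\|_\infty\le2\beta+O(T^{1/5})\|f\|_\infty.$$
Apply this first to the impulse and then to the echoes. For $i\ge1$, whenever the quantities are defined,
$$\|f^{(i)}\|_\infty\le\frac{3\beta}{\sqrt J},\qquad\|f^{(i+1)}v^{(i)}\|_\infty\le3\beta.\tag{7}$$
In particular, $|h^{(i)}|=O(T^{-1/4})$.

**Step 3: regret in one round.** During the $i$th regulation period, $e_t=-(h^{(i)})'\phi_t$. By (6), $\|y^{(i)}\|_2\le\sqrt L+O(T^{1/4})$, and hence $\|y^{(i)}\|_2^2\le2T/k$.

Let $R_i$ and $w^{(i)}$ be the regret and noise of this period. Divide (3) by $b$. The resulting filters have coefficients $O(T^{-1/4}\rho^j)$, and all earlier signals are $O(T^{1/4})$. Earlier signals therefore contribute $O(\rho^j)$ at step $j$ of the period. It follows that
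$$R_i\le3\|1/b\|_1^2\Big(\|f^{(i)}y^{(i)}\|_2^2+\|h_b^{(i)}w^{(i)}\|_2^2\Big)+O(1).\tag{8}$$

**Step 4: summation.** By (7), $\|f^{(i+1)}v^{(i)}\|_2^2\le18n\beta^2$. Since $\|v^{(i)}\|_2^2=J/k$, Lemma C.1 gives
$$\|f^{(i+1)}y^{(i)}\|_2^2\le72n\beta^2T/J.$$
Equations (5) and (7) give
$$\sum_{i=1}^k\|f^{(i)}-f^{(i+1)}\|_2^2\le10n\beta^2/J.$$
Use $\|fy\|_2^2\le n\|f\|_2^2\|y\|_2^2$ and $\sqrt n\le k\le2\sqrt n$ to obtain
$$\sum_{i=1}^k\|f^{(i)}y^{(i)}\|_2^2\le2\Big(72nk+\frac{20n^2}k\Big)\frac{\beta^2T}J\le328n^{3/2}\frac{\beta^2T}J.$$
Also, (7) and the definition of $K$ give $\sum_i\|h_b^{(i)}w^{(i)}\|_2^2\le18K^2\beta^2T/J$. Substituting in (8),
$$\mathcal R_T\le2J+1000\chi^2(n^{3/4}+K)^2\frac TJ+o(\sqrt T).$$
With the chosen $J$, the right side is $(90+o(1))\chi(n^{3/4}+K)\sqrt T$. ∎

## D Worst-Case Lower Bound (Proof of Theorem 4.2)

### D.1 A poorly probed frequency

Let $m=\lceil p/2\rceil$ and $\Omega=\{2\pi j/p:0\le j<p\}$. For $\omega\in\Omega$, define
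$$f_\omega(z)=z^{m-1}\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\cos(\omega j)z^j.$$
Its degree is less than $p$, so we also regard it as a vector in $\mathbb R^p$. It satisfies $\|f_\omega\|_2\le\sqrt p$ and $\|f_\omega\|_1\le p$.

**Lemma D.1.** *(i) For every finite sequence $v$, some $\omega\in\Omega$ satisfies $\|f_\omega v\|_\infty\le\|v\|_2$.*

*(ii) The response of $f_\omega$ to $\frac12\cos(\omega t)$ has energy at least $p^2L/128-O(1)$ over any $L$ consecutive times.*

*Proof.* Let $F(\alpha)=\sum_{|j|<m}(1-|j|/m)e^{ij\alpha}\ge0$ be the Fejér kernel. Then
$$|f_\omega(e^{i\alpha})|=\tfrac12\big(F(\alpha-\omega)+F(\alpha+\omega)\big).$$
For every $\alpha$, its average over $\Omega$ is one. Each coefficient of $f_\omega v$ is bounded in modulus by $\int|f_\omega||v|\,d\alpha/2\pi$. The average of this bound over $\Omega$ is $\int|v|\,d\alpha/2\pi\le\|v\|_2$. This proves (i).

The response in (ii) is $\frac14(F(0)+F(2\omega))\cos(\omega(t-m+1))$. Its amplitude is at least $m/4\ge p/8$, and the squared cosine has mean at least $1/2$ over a period. ∎

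### D.2 The adversary

First fix a deterministic controller and an interior point $\theta_0$ of $\Theta$. Set
$$\Lambda=\log(ep),\qquad k=\big\lceil\sqrt{p/\Lambda}\big\rceil,\qquad L=\lfloor T/k\rfloor,$$
$$r=\frac{p^{3/4}\sqrt T}{2500\Lambda^{1/4}},\qquad x=\frac{10^{-4}}{\sqrt{p\Lambda}},\qquad\gamma=\sqrt{x/r}.$$
Since $\Lambda\le p$, we have $k\le2\sqrt{p/\Lambda}$ and $kx\le2\cdot10^{-4}/\Lambda$. Also $\gamma\to0$.

Round $j$ consists of the times $I_j=\{(j-1)L,\dots,jL-1\}$. During it, generate outputs by
$$y_{t+1}=v_{t+1}+\xi_{t+1},\qquad v_{t+1}=\theta_{j-1}'\phi_t,\qquad\xi_{t+1}=\tfrac12\cos(\omega_j(t+1)).$$
Here $\omega_j$ is given by Lemma D.1(i) for the sequence $v_1,\dots,v_{(j-1)L}$. Put $V_t=(v_t,\dots,v_{t-p+1})'$. For every $\omega\in\Omega$,
$$|f_\omega'Y_t|\le|f_\omega'V_t|+p/2\le\sqrt p\,|V_t|+p/2.\tag{9}$$

At the end of the round, set $\theta_j=\theta_{j-1}+(g_j,0)$, with $g_j\in\mathbb R^p$ chosen as follows. For $t\in I_i$, write
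$$X_{t,j}=\sum_{i<l\le j}g_l'Y_t.$$
Take $g_j=0$ if any of these conditions holds:

- **(a)** $\sum_{t\le jL}v_t^2>4r$.
- **(b)** $|X_{t,j-1}|>1/8$ for some $t$ in an earlier round.
- **(c)** $\gamma|f_{\omega_j}'Y_t|>1/4$ for some $t\in I_j$.

Otherwise take $g_j=\zeta_j\gamma f_{\omega_j}$, where $\zeta_j$ is a fresh fair sign.

### D.3 One plant explains the trajectory

Since $\gamma\to0$, the final parameter $\theta_k$ lies in $\Theta$. If $t$ belongs to a round before $j$, the choice of $\omega_j$, rule (a) and (9) give
$$|g_j'Y_t|\le\gamma(2\sqrt r+p/2)\le3\sqrt x<1/8.\tag{10}$$
Rule (b) therefore ensures $|X_{t,k}|\le1/4$. For $t\in I_i$, rule (c) ensures $|g_i'Y_t|\le1/4$. The fixed plant $\theta_k$ thus produces the entire trajectory with noise
$$w_{t+1}=\xi_{t+1}-g_i'Y_t-X_{t,k}\in[-1,1].$$
Use zero noise for $t\ge kL$. Let $R$ be the regret of this plant and noise sequence.

### D.4 The regret is large

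For $t\in I_i$, we have $e_t=v_{t+1}+\sum_{j\ge i}g_j'Y_t$. Both $v_{t+1}$ and $Y_t$ are determined by $\zeta_1,\dots,\zeta_{i-1}$, and the $g_j$ are martingale differences. Orthogonality gives
$$\mathbb ER\ge\mathbb E\sum_{t\le kL}v_t^2+\mathbb E\sum_{i=1}^k\sum_{t\in I_i}(g_i'Y_t)^2.\tag{11}$$
Suppose, for a contradiction, that $\mathbb ER\le r$. We examine the three rules.

*Rule (a).* By (11) and Markov's inequality, it is ever triggered with probability at most $1/4$.

*Rule (b).* By (9), a time $t\in I_i$ can trigger it only if
$$|V_t|^2>\frac1{100k^2\gamma^2p}\quad\text{and}\quad\sum_{s\le iL}v_s^2\le4r.$$
On every trajectory there are at most $400xk^2p^2\le p^3$ such times. Whether $t$ is one of them is known at the end of round $i$. Conditionally on that history, (10) and the maximal Azuma inequality give
$$\mathbb P\Big(\max_j|X_{t,j}|>\tfrac18\Big)\le2\exp\Big(-\frac1{1152kx}\Big)\le2(ep)^{-4}.$$
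Summing over $t$ shows that (b) is ever triggered with probability less than $1/4$.

*Rule (c).* With probability at least $1/2$, neither (a) nor (b) occurs. Work on that event. By (9), a round triggering (c) contains a time with $|V_t|^2>1/(25\gamma^2p)$. Select one such time per round. Since $L\ge p$, each $v_s$ occurs in at most two of the selected windows. The number of these rounds is therefore at most
$$8r\cdot25\gamma^2p=200xp\le k/2.$$

In each remaining round, $g_i=\pm\gamma f_{\omega_i}$. The sequence $g_i'V_t$ has $\ell_2$ norm at most $2\gamma p\sqrt r=O(1)$, while $\gamma^2L\to\infty$. Lemma D.1(ii), applied after the first $p$ steps of the round, gives
$$\sum_{t\in I_i}(g_i'Y_t)^2\ge(1-o(1))\frac{\gamma^2p^2L}{128}.$$
Substituting in (11),
$$r\ge\frac12\cdot\frac k2\,(1-o(1))\frac{\gamma^2p^2L}{128}=(1-o(1))\frac{xp^2T}{512r}.$$
But $r^2=xp^2T/625$, a contradiction. Hence some choice of signs gives $R>r$.

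### D.5 Admissible noise and randomized controllers

Call $(\omega_j,g_j)_{j\le k}$ a *script*. There are at most $(3p)^k$ scripts. Each specifies a plant $\theta_k$ and a causal rule for the desired noise:
$$w_{t+1}=(\theta_{j-1}-\theta_k)'\phi_t+\xi_{t+1},\qquad t\in I_j.$$
For every value of the controller's random seed, some script keeps these values in $[-1,1]$ and gives regret above $r$. One fixed script therefore succeeds on a set of seeds of probability at least $(3p)^{-k}$.

Force its noise values as in Appendix B. The resulting noise is admissible, and
$$\mathbb P(\mathcal R_T>r)\ge(3p)^{-k}\pi_0^T>(\pi_0/2)^T.$$
Take $C_0=\log(2/\pi_0)$. ∎

## E High-Confidence Lower Bound (Proof of Theorem 4.1(i))

Fix an interior point $\theta_0$, a number $\tau$ as in Appendix B, and $\varepsilon\in(0,1)$. Let $\eta>0$ be sufficiently small in terms of $\tau$, $\varepsilon$ and the noise constants. Put
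$$r=2(1-\varepsilon)\min\{\tau^2\ell,\tau\sqrt{pT}\},\qquad s=(1+\eta)\sqrt{\frac r{\tau^2T}}.$$
Then $r\to\infty$, $s\to0$ and $s\sqrt r=O(1)$. We show that every controller has $\mathbb P(\mathcal R_T>r)>\delta$ for some plant and admissible noise.

**Step 1: a reference experiment.** Call time $t$ *large* if $|Y_t|>\eta/s$. Let $\zeta_t$ be independent fair signs. Under an auxiliary law $\mathbb Q$, put $v_{t+1}=\theta_0'\phi_t$ and generate
$$y_{t+1}=v_{t+1}+\tau\zeta_{t+1}\mathbf 1\{t\text{ is not large}\}.$$
Define $V_t$ as in Appendix D. On a given trajectory, the regret of the plant $\theta_0+(g,0)$ is
$$R(g)=\sum_{t<T}(v_{t+1}+g'Y_t)^2.$$

For $|g|\le s$, define a law $\mathbb P_g$ for this plant as follows:

- At a large time, force $-g'Y_t$.
- At any other time, take $w_{t+1}=\pm\tau-g'Y_t$ with probabilities $(1\pm g'Y_t/\tau)/2$.

The second law has mean zero, variance in $[\tau^2-\eta^2,\tau^2]$, and magnitude at most $\tau+\eta$. Thus the noise is admissible.

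Consider a $\mathbb Q$-trajectory with at most $M$ large times, at all of which $|g'Y_t|\le1$. Conditionally on the controller's seed, its probabilities satisfy
$$\frac{\mathbb P_g(\text{trajectory})}{\mathbb Q(\text{trajectory})}\ge\pi_0^M\prod_{t\text{ not large}}\Big(1+\frac{\zeta_{t+1}g'Y_t}\tau\Big).\tag{12}$$
The same inequality holds for initial segments.

We have $|Y_t-V_t|\le\sqrt p$. As long as $\sum_{j\le t}v_j^2\le r$, the number of large times is therefore at most $4prs^2/\eta^2$. Choose a constant $M$, independent of $T$, that bounds this number.

If $\mathbb Q(R(0)>r)\ge1/2$, stop when the regret first exceeds $r$ and apply (12) with $g=0$. This gives $\mathbb P_0(\mathcal R_T>r)\ge\pi_0^M/2>\delta$, as required.

Otherwise $\mathbb Q(R(0)\le r)>1/2$. On this event, $\|y-\tau\zeta\|_2\le\sqrt r+\sqrt M=o(\sqrt T)$. The law of large numbers for the signs then gives an event $\mathcal G$, determined by the trajectory and of probability at least $1/3$, on which
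$$J:=R(0)\le r,\qquad\sum_{t<T}Y_tY_t'=\tau^2TI+o(T).\tag{13}$$

**Step 2: a costly plant remains consistent.** Fix a trajectory in $\mathcal G$. If the large-time vectors $Y_t$ do not span $\mathbb R^p$, take $g$ orthogonal to them with $|g|=s$.

If they do span, note that $|Y_t|=(1+o(1))|V_t|$ at large times, so
$$\sum_{t\text{ large}}|Y_t|^2\le(1+o(1))pJ.$$
Corollary H.2 supplies $g$ with
$$|g'Y_t|\le1-\eta\ \text{ at large times},\qquad|g|^2\ge(1-o(1))(1-\eta)^2p/J.$$
If $|g|>s$, shrink it to length $s$.

In either case, (13) gives
$$\tfrac12\big(R(g)+R(-g)\big)=J+(1+o(1))\tau^2T|g|^2.$$
When $|g|=s$, this is at least $(1-o(1))(1+\eta)^2r$. Otherwise the arithmetic-geometric mean inequality bounds it below by $(2-o(1))(1-\eta)\tau\sqrt{pT}$. Both bounds exceed $(1+\eta)r$. After a possible change of sign, $R(g)\ge(1+\eta)r$.

**Step 3: fixing the plant in advance.** On $\mathcal G$, we have $\max_t|Y_t|=O(1/s)$ and $\sum_t|Y_t|^2=O(r/s^2)$. Moving $g$ by at most $\eta_1s$ therefore changes each $g'Y_t$ by $O(\eta_1)$ and changes $\sqrt{R(g)}$ by $O(\eta_1\sqrt r)$.

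Choose a sufficiently small constant $\eta_1$ and an $\eta_1s$-net of the ball $\{|g|\le s\}$ whose size is independent of $T$. Some fixed net point $g$ then satisfies $\mathbb Q(\mathcal E)\ge c_2$, where $c_2>0$ is independent of $T$ and
$$\mathcal E=\mathcal G\cap\{R(g)>r,\ |g'Y_t|\le1\text{ at all large times}\}.$$

**Step 4: change of measure.** Put $x_t=g'Y_t/\tau$ at times that are not large, and $x_t=0$ otherwise. Then $|x_t|\le\eta/\tau$. On $\mathcal G$,
$$\sum_tx_t^2\le S:=(1+\eta)^3r/\tau^2.$$
Stop the martingale $\sum_t\zeta_{t+1}x_t$ before its predictable variance exceeds $S$. By Chebyshev's inequality, $\sum_t\zeta_{t+1}x_t\ge-\sqrt{2S/c_2}$ on a subset of $\mathcal E$ of probability at least $c_2/2$.

For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2/2-|x|^3$. Hence (12) gives
$$\log\mathbb P_g(\mathcal R_T>r)\ge-(1+2\eta/\tau)\frac S2-O(\sqrt S)-O(1).$$
Since $S/2\le(1+\eta)^3(1-\varepsilon)\ell$, the right side exceeds $-\ell$ for small $\eta$ and large $T$. Let $\varepsilon\downarrow0$ and $\tau\uparrow\sigma$. ∎

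## F High-Confidence Upper Bounds

### F.1 Proof of Theorem 4.1(ii)

Let $\psi_t$ be $\phi_t$ with $u_t$ removed, and put $\lambda=-(a_1,\dots,a_p,b_2,\dots,b_q)'/b_1$. Then $e_t=b_1(u_t-\lambda'\psi_t)$.

Perform a warm-up of height $H=\ell^{1/4}$. Lemma B.2 supplies an estimate $\hat b_1=b_1+O(1/H)$ and a known closed ball $\mathcal D$, of radius $O(1/H)$, that contains $\lambda$. Thereafter use $u_t=\lambda_t'\psi_t$ with $\lambda_t\in\mathcal D$.

Lemma B.1 gives $\|\phi\|_\infty=O(H)$, so $e_t=O(1)$ after the warm-up. Equation (4) improves this to $|\phi_t|=O(1+H\rho^t)$. Thus, from time $t_0=n+\lceil H\rceil$ onward,
$$|\phi_t|=O(1),\qquad|e_t|=O(1/H).$$
The regret before $t_0$ is $O(H^2)=o(\ell)$.

Keep $\lambda_t$ at the center of $\mathcal D$ until $t_0$. Put $\mu=\sqrt{\ell/\log T}$, $x_t=\hat b_1\psi_t$ and $G_{t_0}=I$. For $t\ge t_0$, set
$$G_{t+1}=G_t+x_tx_t',\qquad\lambda_{t+1}=\Pi\big(\lambda_t-\mu G_{t+1}^{-1}x_ty_{t+1}\big),$$
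where $\Pi$ is projection onto $\mathcal D$ in the norm defined by $G_{t+1}$.

Let $Z_t=(\lambda_t-\lambda)'G_t(\lambda_t-\lambda)$ and $\kappa=\hat b_1/b_1=1+o(1)$. Expanding the square gives
$$Z_{t+1}\le Z_t+\kappa^2e_t^2-2\mu\kappa e_ty_{t+1}+\mu^2y_{t+1}^2x_t'G_{t+1}^{-1}x_t.$$
Also $\sum_tx_t'G_{t+1}^{-1}x_t\le\log\det G_T=O(\log T)$. Write $R=\sum_{t_0\le t<T}e_t^2$ and $M=\sum_{t_0\le t<T}e_tw_{t+1}$. Summation yields
$$R+M\le O(R/\mu)+O(\mu\log T)=o(1)R+o(\ell).\tag{14}$$

Because $e_t=o(1)$ uniformly and the noise is bounded, Taylor's theorem gives
$$\mathbb E\big[e^{-e_tw_{t+1}/\sigma^2}\mid\mathcal F_t\big]\le\exp\Big((1+o(1))\frac{e_t^2}{2\sigma^2}\Big).$$
Apply Markov's inequality to the associated supermartingale. With probability at least $1-\delta$,
$$-M\le(\tfrac12+o(1))R+\sigma^2\ell.$$
Together with (14), this gives $R\le(2+o(1))\sigma^2\ell$. ∎

### F.2 Proof of Theorem 4.1(iii)

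Put $J=\sigma\sqrt{pT}$. Perform a warm-up of height $T^{1/5}$ and play the impulse $\sqrt J$. As in Appendix C, every output is within $O(T^{1/5})$ of its target. Since $q=1$, equation (3) shows that the first $n$ steps of the probe satisfy
$$b_1h'\phi_{n+j}=\sqrt J\,(N_\theta h)_j+O(T^{1/5})|h|,\qquad0\le j<n,$$
for every $h$. These $n$ regressors are therefore linearly independent.

Let $\hat\theta$ fit the corresponding $n$ observations exactly. Put $h=\hat\theta-\theta$ and $f=N_\theta h$. At these times $h'\phi_t=w_{t+1}$, so
$$\|f\|_\infty\le(1+o(1))|b_1|/\sqrt J.$$

After the probe, steer to zero with $\hat\theta$. Lemma B.1 gives $\|\phi\|_2=O(\sqrt T)$, and hence $\|e\|_2=O(T^{1/4})$ over the whole run. During regulation $e_t=-h'\phi_t$. Since $h_b=f_0$, equation (3) becomes
$$-b_1e_t=\sum_{j=1}^pf_jw_{t+1-j}+f(z)e_t.$$
The last term has $\ell_2$ norm $O(1)$.

Put $W_t=(w_t,\dots,w_{t-p+1})'$. Apply Azuma's inequality to each entry of $\sum_{t<T}W_tW_t'$, after subtracting conditional variances on the diagonal. With probability at least $1-\delta$,
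$$\sum_{t<T}W_tW_t'\preceq\big(\sigma^2T+O(\sqrt{T\ell})\big)I=(1+o(1))\sigma^2TI.$$
On that event,
$$\mathcal R_T\le(1+o(1))\Big(J+\frac{\sigma^2pT}J\Big)=(2+o(1))\sigma\sqrt{pT}.\qquad∎$$

## G Clipped Inputs (Proof of Theorem 4.4)

Let $\theta_0$ be an open-loop stable interior point of $\Theta$.

**(i)** Follow Appendix E with $r=2(1-\varepsilon)\tau^2\ell=o(T)$. Under $\mathbb Q$, stability gives $|Y_t|=O(1+U_T)=o(1/s)$. There are no large times, so Step 1 holds with $M=0$. In Step 2, one of the two fixed vectors $g=\pm(s,0,\dots,0)'$ works. These two vectors replace the net in Step 3. Step 4 is unchanged.

**(ii)** Suppose the worst-case regret is at most $r=p\sqrt T/50$. Run $\theta_0$ without noise through time $T_1=\lceil3T/4\rceil$. These outputs have energy at most $r$. Lemma D.1(i) gives a frequency $\omega$ with $|f_\omega'Y_t|\le\sqrt r$ for all $t\le T_1$. After $T_1$, apply the noise $\frac12\cos(\omega t)$.

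By (4), the inputs before $T/2$ are $O(\sqrt r)$. Their effect has decayed exponentially by time $T_1$. Hence $|Y_t|=O(1+U_T)=o(\sqrt r)$ for $t\ge T_1$.

Put $g=f_\omega/(2\sqrt r)$. Then $|g'Y_t|\le1/2$ at all times, so both plants $\theta_0\pm(g,0)$ explain the trajectory with noise in $[-1,1]$. Their average regret is at least $\sum_t(g'Y_t)^2$.

The output differs from the applied noise by a sequence of energy at most $r$. After filtering by $g$, that sequence has $\ell_2$ norm $O(1)$. Lemma D.1(ii) therefore gives
$$r\ge(1-o(1))\frac1{4r}\cdot\frac{p^2}{128}\cdot\frac T4=(1-o(1))\frac{p^2T}{2048r}.$$
This contradicts $r^2=p^2T/2500$. ∎

## H Useful Results

**Fejér–Riesz theorem.** An even, nonnegative real trigonometric polynomial of degree less than $n$ equals $|v(e^{i\omega})|^2$ for some real polynomial $v$ of degree less than $n$.

**Maximal Azuma inequality.** If a martingale starts at zero and has $k$ increments bounded by $\alpha$, then its maximum modulus exceeds $x$ with probability at most $2e^{-x^2/(2k\alpha^2)}$.

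**Theorem H.1 (Ball and Prodromou [15]).** *For every subspace $\mathcal L\subset\mathbb R^m$, there is a random vector $X\in\mathcal L\cap[-1,1]^m$ such that $\mathbb E[XX']$ dominates the identity on $\mathcal L$.*

**Corollary H.2.** *If $x_1,\dots,x_m$ span $\mathbb R^p$, then some $g\in\mathbb R^p$ satisfies*
$$\max_i|g'x_i|\le1,\qquad|g|^2\ge\frac{p^2}{\sum_i|x_i|^2}.$$

*Proof.* Let $\Phi$ have rows $x_i'$ and put $G=\Phi'\Phi$. Apply Theorem H.1 to the range of $\Phi$ and write $X=\Phi g$. Then $\Phi\,\mathbb E[gg']\,\Phi'\succeq\Phi G^{-1}\Phi'$, so $\mathbb E[gg']\succeq G^{-1}$. Hence
$$\mathbb E|g|^2\ge\operatorname{Tr}G^{-1}\ge p^2/\operatorname{Tr}G.$$
Some realization of $g$ attains at least this value. ∎
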